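# How Deep Must Predictors Be Chained?

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing values can be filled in by applying predictors in layers, each reading what earlier layers have written. Michael (2014) showed that two layers can outperform every single layer. We determine how far this benefit extends. For $n$ Boolean attributes, two layers suffice if the observed values determine the missing ones. If values are missing at random, then $O(n)$ layers come within any fixed distance of optimal recovery, and $\Omega(n/\log n)$ can be necessary. Even if values are hidden by fair coins, $n^{1/4-o(1)}$ layers can be necessary. Under arbitrary masking the required depth is $2^{\Theta(n)}$. In these lower bounds a deep policy of polynomial-size predictors recovers almost every record, while much shallower policies recover almost none, whatever their computational power.

## Introduction

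A hospital wants to complete its patient records. It learns a rule for each attribute, fills in what those rules predict, learns new rules from the fuller records, and repeats. Every round is costly, so the hospital would like to know when further rounds can no longer help.

For a fixed set of rules this is a question about the length of derivations. For learned rules it is harder, since a learner may replace a long derivation by one new rule. To show that a round is needed, one must rule out everything that could have been learned in fewer rounds. Michael (2014) made this point, and gave an example in which two rounds beat every single round. He also gave an algorithm, simultaneous learning and prediction (SLAP), that is efficient for any constant number of rounds.

These results leave the extent of the benefit unknown. The second round might be the last useful one, or every constant number of rounds might miss almost everything that can be recovered. *If the predictors may be chosen freely, how many layers of them does recovery require?*

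The answer depends on how the information went missing. For $n$ Boolean attributes and any fixed $0<\varepsilon<1/2$, we prove the following bounds on the worst-case depth needed to come within $\varepsilon$ of the best policy of any depth.

| Missing values are | Necessary | Sufficient |
|---|---|---|
| determined by the observed ones | $2$ | $2$ |
| hidden by independent fair coins | $\Omega(n^{1/4}/\log^2 n)$ | $O(n)$ |
| missing at random | $\Omega(n/\log n)$ | $O(n)$ |
| hidden arbitrarily | $(3/2)^n/n^2$ | $n3^n$ |

Deduction, however long, thus fits in two layers. Depth is needed for exceptions. A monotonic rule that guesses a common diagnosis from a few findings also fires on the fuller record of a patient with a rare one, so the rare case must be handled first. We show that two layers per level of plausibility always suffice. Our main result (Theorem 6) is that no choice of predictors improves on this by more than a constant factor, even if it gives up on most records.

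## Preliminaries and Notation

We use the model of Michael (2014). There are $n$ attributes $x_1,\dots,x_n$, each with $q$ possible values. They are Boolean unless $q$ is mentioned. A ***complete assignment*** $a$ gives each $x_t$ a value $a[t]$. An ***observed assignment*** $o$ may also give it the value $*$, in which case $x_t$ is ***masked***. Write $o\sqsubseteq o'$ if $o'$ agrees with $o$ wherever $o$ is unmasked, and say that $o$ ***masks*** $a$ if $o\sqsubseteq a$. We write $\log$ for the logarithm to base 2.

A ***source*** is a distribution on ***rows*** $(a,o)$ with $o\sqsubseteq a$. Its ***support*** is the set of complete assignments that occur. Michael's lists $\mathcal S,\mathcal S^*$ correspond to the uniform distribution on their rows. All our examples have rational probabilities, and so can be written as such lists.

A ***predictor*** for $x_t$ is a function $\varphi$ of the other attributes. It predicts $c$ on $o$ if $\varphi$ equals $c$ on every completion of $o$, and abstains otherwise. Predictors are therefore ***monotonic***: a prediction made on $o$ is also made on every $o'\sqsupseteq o$. The ***size*** of a predictor is the circuit size of $\varphi$. Our lower bounds do not restrict it.

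A ***layer*** contains at most one predictor per attribute, and writes all their predictions in parallel into the masked attributes. Unmasked values never change. A ***policy*** $\mathbb P$ of ***depth*** $D$ applies $D$ layers in turn. Layers may be empty.

The policy ***recovers*** $(a,o)$ if $\mathbb P(o)=a$, and its ***recovery*** is the probability of this event. Michael scores a policy by the sum of its unsoundness and its incompleteness. If the recovery is $R$, that sum is at least $1-R$, and appending a layer of constant predictors makes it at most $1-R$. The two measures thus agree up to one layer.

**Definition 1 (Kinds of Sources).** *A source is **determined** if each of its observed assignments masks exactly one member of its support. It is **missing at random** if, for each $o$, the probability $\Pr[o\mid a]$ is the same for all $a$ in the support that $o$ masks.*

The second notion is due to Rubin (1976). It includes masking by independent coins. It also includes a doctor who decides whether to order more tests by looking at the results so far.

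## When Does Chaining Collapse?

Our upper bounds come from one construction. A ***ranking with $r$ levels*** gives each complete assignment $a$ a rank $\kappa(a)\in\{1,\dots,r,\infty\}$, with lower ranks being more plausible. Such rankings are a standard semantics for defeasible inference (Spohn 1988; Lehmann and Magidor 1992).

**Theorem 1 (Policies from Rankings).** *For every ranking with $r$ levels there is a policy of depth $qr$ that maps $o$ to $a$ whenever $a$ is the unique lowest-ranked assignment masked by $o$ and $\kappa(a)$ is finite. Its predictors have size polynomial in $n$, $q$, and the circuit size of $\kappa$.*

*Proof.* For $j=r,r-1,\dots,1$, and for each value $b$, include a layer $(j,b)$. Given values $y$ for the other attributes, its predictor for $x_t$ examines the $q$ extensions of $y$. If one has rank at most $j$, it returns the value of $x_t$ in a lowest-ranked extension. Otherwise it returns $b$.

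Let $o$ and $a$ be as stated. Consider a layer with $j\ge\kappa(a)$, and suppose that no error has been made so far and that $x_t$ is still masked. All $q$ variants of $a$ at $x_t$ are masked by $o$, so the predictor's function returns $a[t]$ on $a$. Hence the predictor either abstains or is correct. By induction, these layers make no errors.

Suppose that $x_t$ is still masked at layer $(\kappa(a),a[t])$. Every completion other than $a$ has rank above $\kappa(a)$. The function therefore returns $a[t]$ on every completion, and $x_t$ is filled. So the row is recovered before any layer with $j<\kappa(a)$ is applied. □

### Scenario 1: Determined Sources

**Theorem 2 (Collapse for Determined Sources).** *Every determined source has a policy of depth $q$ with recovery $1$. For every prime power $q$ and every $n>q$, there is a determined source on which policies of depth $D\ge1$ have recovery at most $(2D-1)/q$.*

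*Proof.* For the first claim, give rank $1$ to the support and rank $\infty$ to everything else.

For the second, let $n=q+1$; further attributes can be constant and always observed. The $q$-ary Hamming code of this length has minimum distance 3, and every word is within distance 1 of exactly one codeword (MacWilliams and Sloane 1977). Choose a uniform codeword $a$ and a uniform ordered pair $t\ne u$, and mask $x_t$ and $x_u$. This source is determined.

Form $y$ from $a$ by deleting $a[t]$ and changing $a[u]$ to a uniformly chosen different value. By the distance bound, no extension of $y$ is a codeword. Each of its $q$ extensions is therefore at distance 1 from exactly one codeword, and differs from it at a position other than $t$. So, given $t$ and $y$, each value of $a[t]$ arises from exactly one outcome of the experiment. Hence $a[t]$ is uniform given $t$ and $y$.

If layer $s$ fills $x_t$ correctly while $x_u$ is still masked, then its function for $x_t$ returns $a[t]$ on $y$. This has probability at most $1/q$. By the symmetry of $t$ and $u$, the probability that a row is recovered and is first changed at layer $s$ is at most $2/q$. For $s=D$ both attributes must be filled together, and the bound is $1/q$. Sum over $s$. □

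For Boolean attributes the collapse is thus to depth exactly 2.

### Scenario 2: Values Missing at Random

**Theorem 3 (Collapse under Random Missingness).** *Let a source be missing at random, with support of size $S$. For every $0<\varepsilon<1/2$, some policy of depth $O(q\varepsilon^{-2}\log(S/\varepsilon))$ has recovery within $\varepsilon$ of that of the best function from observed to complete assignments.*

*Proof.* Let $p(a)$ be the probability of $a$. A row $(a,o)$ has probability $p(a)w(o)$ for some function $w$. The best function therefore maps $o$ to a completion of largest $p$.

Let $k=\lceil4/\varepsilon\rceil$. Give rank $\infty$ to all assignments with $p(a)<1/(kS)$. Their total probability is at most $1/k$, so we lose at most $1/k$ on the observations that the best function maps to them.

Put every other $a$ in bucket $\lfloor\log_{1+1/k}(1/p(a))\rfloor$, and give it an independent uniform color from $\{1,\dots,k\}$. Rank by bucket, and then by color. This uses $O(k^2\log(kS))$ levels. Apply Theorem 1.

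Fix $o$ whose best completion has finite rank and probability $p^*$. Suppose that $o$ masks $j$ members of that completion's bucket. Each has probability at least $p^*/(1+1/k)$, so $jp^*w(o)\le2\Pr[o]$. Any one of them ties with the lowest color of the others with probability at most $1/k$. Thus, except with probability $j/k$, the lowest rank is unique and the policy returns one of these $j$ assignments. The expected loss on $o$ is at most
$$w(o)\,p^*\left(\frac jk+\frac1k\right)\le\frac{3\Pr[o]}k .$$
The total expected loss is at most $4/k\le\varepsilon$, and some coloring attains this bound. □

The tie-breaking is an instance of the isolation argument of Mulmuley, Vazirani, and Vazirani (1987). For Boolean attributes $S\le2^n$, so the depth is $O(n)$ for fixed $\varepsilon$.

## Can the Layers Be Saved?

The policy of Theorem 1 treats one level at a time. Another policy might first fill a few attributes that tell the levels apart, and then treat them all in parallel. It might also sacrifice some rows to hasten others. To exclude such shortcuts we need a measure of progress that remains meaningful on rows where the policy errs.

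### Guided Runs and Brackets

Fix a policy of depth $D$. The ***run from $o$ guided by $a$*** applies the layers to $o$ with one change: whenever a prediction is made for a masked attribute $x_t$, it fills $x_t$ with $a[t]$, whatever was predicted. We use two facts, both immediate by induction on the layers.

**Locality.** The predictions made at layer $s$ depend on $a$ only through the attributes filled before layer $s$.

**Domination.** Let $o\sqsubseteq o'\sqsubseteq a$, and guide both runs by $a$. By monotonicity, their states stay ordered by $\sqsubseteq$. So if the first run fills $x_t$ at layer $s$, the second either has $x_t$ unmasked already, or fills it at layer $s$ after making the same prediction.

Fix $\rho\in[1/n,1/2]$, and let $m=\lfloor(\ln n)/\rho\rfloor+1$. Let $\lambda$ be the distribution that sets each attribute to 1 independently with probability $\rho$. Define $T(o;a,b)$ as the first layer at which the run from $o$ guided by $a$ fills an attribute on which $a$ and $b$ differ, or as $D+1$ if there is no such layer. For a distribution $\pi$ on observed assignments, let
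$$\Phi(\pi)=\mathbb E\,T(o;a,b)\in[1,D+1],$$
where $o\sim\pi$ and $a,b\sim\lambda$ are independent.

We shall show that $\Phi$ must drop across each level of plausibility that the policy often recovers. A ***bracket*** is a pair $\beta=(o^-,o^+)$ with $o^-\sqsubseteq o^+$, such that the set $H$ of attributes masked in $o^+$ has at least $m$ members. For a distribution $\nu$ on brackets, write $\nu^-$ and $\nu^+$ for its marginals.

**Definition 2 (Bracketed Source).** *Let some rows of a source be designated as typical. The source is **$(\sigma,K)$-bracketed by $\nu$** if each typical row $(a,o)$ can be given a random bracket, with $o^-\sqsubseteq o\sqsubseteq o^+$, so that:*

*(B1) Given the row, each attribute masked in $o$ is unmasked in $o^+$ with probability at most $\sigma$.*

*(B2) Under $\nu$ and given $o^-$, each attribute masked in $o^-$ is unmasked in $o^+$ with probability at most $\sigma$.*

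*(B3) For every bracket $\beta$ and every subcube $B\subseteq\{0,1\}^H$ with $\lambda(B)\ge\rho/n$, the probability that the row is typical, is given $\beta$, and has $a|_H\in B$ is at most $K\nu(\beta)\lambda(B)$.*

We do not require that $o^+$ mask $a$. Condition (B3) says that the bracket gives little help in guessing the hidden values, although $o$ itself may give them away.

**Lemma 4 (The Cost of One Level).** *Let a source be $(\sigma,K)$-bracketed by $\nu$. The probability that a row is typical and recovered is at most*
$$m\sigma+K\sqrt{\Phi(\nu^-)-\Phi(\nu^+)+(D+1)\sigma/\rho+1/n}.$$

*Proof.* We attach a decision tree to each bracket, and compare the behavior of random assignments and recovered rows in that tree.

*The tree.* Fix $\beta$. For any $a$, let $\bar a$ agree with $a$ on $H$ and with $o^+$ elsewhere. Call the runs from $o^+$ and $o^-$ guided by $\bar a$ the upper and the lower run.

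The tree queries the attributes of $H$ in the order in which the upper run fills them. Within a layer, it first queries those that the lower run also fills at that layer. Attributes that are never filled come last, and remaining ties are broken by index. By Locality and Domination, the answers to the queries for layers before $s$ determine the predictions of both runs at layer $s$. So the tree is well defined.

Stop each branch as soon as its subcube has $\lambda$-measure below $1/n$. Since $(1-\rho)^m<1/n$ and $|H|\ge m$, every branch stops, and internal nodes have depth less than $m$. Every node has measure at least $\rho/n$.

The *time* of an internal node is the layer at which the upper run fills the queried attribute, or $D+1$ if it never does. A node of time $s\le D$ is *forced* if the lower run also fills that attribute at layer $s$, and is *free* otherwise.

*Random assignments.* Let $\beta\sim\nu$ and $a,b\sim\lambda$ be independent. Let $F$ be the probability that $a|_H$ and $b|_H$ part at a free node. We claim that
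$$F\le\Phi(\nu^-)-\Phi(\nu^+)+(D+1)\sigma/\rho.\tag{1}$$

List the attributes filled by the run from $o^-$ guided by $a$, by layer and then by index, up to and including the first on which $a$ and $b$ differ. Each entry ends the list with conditional probability at least $2\rho(1-\rho)\ge\rho$. So the expected length of the list, given $o^-$, is at most $1/\rho$. Let $I$ be the event that the list is not contained in $H$. By (B2), $\Pr[I]\le\sigma/\rho$.

Write $T^\pm=T(o^\pm;a,b)$, and suppose that $I$ fails. By Locality, the run just considered makes the same predictions as the lower run through layer $T^-$. If $T^-\le D$, the lower run thus fills at layer $T^-$ an attribute of $H$ on which $a$ and $b$ differ. Domination gives $T^+\le T^-$, and this also holds if $T^-=D+1$.

A node at which $a|_H$ and $b|_H$ part has time $T^+$. If $T^+=T^-\le D$, the order of queries within a layer makes that node forced. So parting at a free node implies $T^+<T^-$.

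The indicator of parting at a free node is therefore at most $T^--T^+$ when $I$ fails. When $I$ holds it is at most $T^--T^++D+1$. Taking expectations proves (1).

*Recovered rows.* Call a row with its bracket *good* if the row is typical and recovered, and the first $m$ attributes that the policy fills on $o$ (by layer, then index) lie in $H$. By (B1), the last requirement discards probability at most $m\sigma$.

On a good row, the actual run is the run from $o$ guided by $a$, and all the predictions it writes are correct. Let $s^*$ be the layer at which it fills its $m$-th attribute. By Locality, it makes the same predictions through layer $s^*$ as the run from $o$ guided by $\bar a$, which we call the middle run. Note that $o^-\sqsubseteq o\sqsubseteq o^+\sqsubseteq\bar a$. By Domination, the upper run fills at least $m$ attributes by layer $s^*$. Hence every internal node that $a|_H$ reaches has time at most $s^*\le D$.

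Suppose that such a node is forced, has time $s$, and queries $x_t$. The upper run has not filled $x_t$ before layer $s$, so neither has the middle run. The middle run therefore makes the same prediction for $x_t$ at layer $s$ as the lower run. That prediction is determined by the node, and it equals $a[t]$ because $s\le s^*$. Thus all good rows with bracket $\beta$ that reach a forced node leave it by the same branch.

*Comparison.* For $\nu(\beta)>0$, define
$$\mu_\beta(B)=\Pr[\text{good, with bracket }\beta\text{ and }a|_H\in B]\,/\,\nu(\beta),$$
and let $\gamma_\beta$ be the total mass of $\mu_\beta$. By (B3), other brackets do not occur, and $\mu_\beta\le K\lambda$ on every node. Two good rows with bracket $\beta$ either part at a free node or reach the same leaf. Writing $B_0,B_1$ for the children of a node $B$,
$$\gamma_\beta^2=\sum_{B\text{ free}}2\mu_\beta(B_0)\mu_\beta(B_1)+\sum_{B\text{ leaf}}\mu_\beta(B)^2\le K^2\Big(\sum_{B\text{ free}}2\lambda(B_0)\lambda(B_1)+\frac1n\Big).$$
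Averaging over $\nu$ gives
$$\Pr[\text{good}]^2=(\mathbb E\gamma_\beta)^2\le\mathbb E\gamma_\beta^2\le K^2(F+1/n).$$
Together with (1), this proves the lemma. □

### Sources with Many Levels

Each level will be a sparse set of assignments that is evenly spread and easy to recognize. Given $U\subseteq\{0,1\}^n$ and $\theta=2^{-j}$ with $0\le j\le n$, choose a uniform polynomial of degree less than $2n$ over $\mathrm{GF}(2^n)$. A ***$\theta$-sample of $U$*** consists of the members of $U$ at which the first $j$ bits of the polynomial's value are zero. Membership has polynomial-size circuits. The membership events have probability $\theta$ and are $2n$-wise independent.

**Lemma 5 (Even Spread).** *Let $n\ge4$, let $C$ be a $\theta$-sample of $U$, and fix $W\subseteq U$. Except with probability $8(2/n)^n$,*
$$\big||C\cap W|-\theta|W|\big|\le\theta|W|/2+n^2 .$$

*Proof.* Let $X$ be a sum of $t$-wise independent $[0,1]$-valued variables with mean $\mu$, where $t\ge4$ is even. Bellare and Rompel (1994) show that $\Pr[|X-\mu|\ge A]\le8((t\mu+t^2)/A^2)^{t/2}$. Take $t=2n$ and $A=\mu/2+n^2$, and use $A^2\ge\max(2\mu n^2,n^4)$. □

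**Theorem 6 (The Necessity of Depth).** *Let $n$ be large, let $r\ge1$, and consider either of the following cases.*

*(i) $r\le n/(40\log n)$, and attributes are revealed in random order until a rule that reads only the revealed values says to stop.*

*(ii) $r\le n^{1/4}/\log^2n$, and each attribute is masked independently with probability $1/2$.*

*There is a source with such masking on which a policy of depth $2r$ with polynomial-size predictors has recovery $1-o(1)$, while every policy of depth $D\ge1$ has recovery at most*
$$c\sqrt{D/r}+o(1).$$
*Here $c$ is an absolute constant, and the $o(1)$ terms depend only on $n$.*

*Proof.* In both cases we specify sets $U_i$ and densities $\theta_i$, and draw independent $\theta_i$-samples $C_i$ of $U_i$ for $i=1,\dots,r$. The source picks $i$ uniformly, picks $a$ uniformly from $C_i$, and masks it. The rank of an assignment is the least $j$ for which it lies in $C_j$, or $\infty$ if there is none. Let $\ell=\lceil\log n\rceil$.

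*Construction (i).* Set
$$g=8\ell,\quad v_i=(2i-1)g,\quad U_i=\{0,1\}^n,\quad\theta_i=2^{v_i-\ell-n},\quad\rho=1/2 .$$
Note that $v_r+g\le n/2$. Reveal attributes in random order, and stop at the first $j$ for which the first $v_j$ values agree with some member of $C_j$. Whether an order produces $o$ depends only on the values shown in $o$, so the source is missing at random.

Let *component $i$* be the source that draws $a$ from $C_i$ and reveals exactly the first $v_i$ values. All its rows are typical. We shall see that stopping earlier has probability $o(1)$, so it suffices to analyze the uniform mixture of the components.

To bracket a row, obtain $o^-$ by masking $g$ random unmasked attributes of $o$. Obtain $o^+$ by giving $g$ random masked attributes of $o$ the values *opposite* to those in $a$. Let $\nu_i$ be uniform on brackets whose two members have $v_i-g$ and $v_i+g$ unmasked attributes. Then $\nu_i^+=\nu_{i+1}^-$.

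Fix such a bracket, and let $E$ be the set of $2g$ attributes unmasked only in $o^+$. The assignments from which the bracket can arise are those that $o^-$ masks and that agree with $o^+$ on exactly $g$ attributes of $E$. They form a set $W$ with
$$\theta_i|W|=\binom{2g}{g}2^{-g-\ell}\ge n^6 .$$
For a subcube $B$ of $\{0,1\}^H$, let $W_B=\{a\in W:a|_H\in B\}$. Here $|W_B|/|W|=\lambda(B)$.

*Construction (ii).* Set
$$d=\lfloor n^{1/4}/\log^2n\rfloor,\quad\Delta=\lceil n^{1/4}\rceil,\quad g=6\Delta\ell,\quad u_i=(2d+2i-1)g,\quad\rho=dg/n .$$
Then $dg=\Theta(\sqrt n/\log n)$. Let $U_i$ consist of the assignments with exactly $2u_i$ ones. With $M=\lfloor n/2\rfloor$, choose the power of two $\theta_i$ satisfying
$$\frac1{2n}<\theta_i\binom M{u_i+\Delta}\le\frac1n .$$
We shall use the estimate
$$\binom Nh=(1+o(1))\binom Mh\quad\text{for }h\le4dg\text{ and }|N-M|=O(\sqrt{n\log n}).\tag{2}$$

Component $i$ is the source conditioned on $i$. Let $u$ and $z$ count the ones and zeros shown in $o$. They are independent binomial variables, and are independent of $a$. Let $\zeta$ be the distribution $\mathrm{Bin}(n,1/2)$ conditioned on lying within $\sqrt{n\log n}$ of $n/2$.

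Call a row typical if $|u-u_i|\le\Delta$ and its value of $z$ has probability at most $2\zeta(z)$ in component $i$. The first condition fails with probability $o(1)$, since $u$ has variance $o(\Delta^2)$. The second fails with probability at most twice the total variation distance between $\mathrm{Bin}(n-2u_i,1/2)$ and $\zeta$. This is $o(1)$, since $u_i=o(\sqrt n)$.

To bracket a typical row, obtain $o^-$ by masking random ones of $o$ until $u_i-g$ remain. Obtain $o^+$ by writing 1 into random masked attributes of $o$ on which $a$ is *zero*, until there are $u_i+g$ ones. Let $\nu_i$ draw $z\sim\zeta$, and then a uniform bracket whose members both have $z$ zeros and have $u_i-g$ and $u_i+g$ ones. Again $\nu_i^+=\nu_{i+1}^-$.

Fix a typical $u$ and such a bracket, and define $E$ as before. The assignments from which they can arise are those that $o^-$ masks and that have $g+u-u_i$ ones in $E$ and $h=2u_i-u$ ones in $H$. By (2), they form a set $W$ with
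$$\theta_i|W|=\theta_i\binom{2g}{g+u-u_i}\binom{|H|}h\ge\frac{2^{g-\Delta}\,n^{-2\Delta}}{4n}\ge n^6 .$$

Let a subcube $B$ with $\lambda(B)\ge\rho/n$ prescribe $j$ ones and $k$ zeros. Since $\rho\le n^{-1/2}$, we have $j\le3$. Since $2dg\le h\le4dg$ and $n/3\le|H|\le n$,
$$\frac{|W_B|}{|W|}\le\Big(\frac h{|H|}\Big)^j\Big(1-\frac{h-3}{|H|}\Big)^k\le(12\rho)^j(1-\rho)^k\le12^3\lambda(B).$$

*Fixing the samples.* In either construction there are $2^{O(n)}$ sets $U_i$ and $W_B$. With probability $1-o(1)$, the conclusion of Lemma 5 holds for all of them. Call this event $\mathcal E$. It implies $|C_i|\ge\theta_i|U_i|/3$.

For every $j\le i$, a typical observation $o$ of component $i$ masks at most $2/(n\theta_j)$ members of $U_j$. In (i) this is immediate. In (ii) the number is $\binom{n-u-z}{2u_j-u}$, where $2u_j-u\le u_j+\Delta$, so (2) applies.

Call a row of component $i$ *confused* if it is typical and $o$ masks a member of $C_1\cup\dots\cup C_i$ other than $a$. In (i), also call it confused if the stopping rule would have stopped before $v_i$. Fix $a$ and the masking randomness, and condition on $a\in C_i$. By pairwise independence, the first kind of confusion has probability at most $2r/n$ over the samples. The second has probability at most $\sum_{j<i}\theta_j2^{n-v_j}\le r/n$.

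On $\mathcal E$, each member of $C_i$ is drawn with probability at most $3/(\theta_i|U_i|)$. The probability of a confused row, multiplied by the indicator of $\mathcal E$, therefore has expectation at most $9r/n=o(1)$. Fix samples for which $\mathcal E$ holds and confused rows have probability $o(1)$, averaged over $i$.

On a typical row that is not confused, $a$ is the unique lowest-ranked assignment that $o$ masks. Theorem 1 now supplies the policy of depth $2r$.

*The lower bound.* Conditions (B1) and (B2) hold with $\sigma=6g/n$, since at most $2g$ attributes are chosen uniformly from at least $n/3$.

For (B3), condition on typical values of $u$ and $z$ in case (ii). A bracket $\beta$ arises with the same probability from every member of its set $W$. If $a$ were uniform on $U_i$, then by symmetry the bracket would be uniform among those of its shape. Call that probability $\tau$. For $a$ uniform on $C_i$, the probability of $\beta$ together with $a|_H\in B$ is thus
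$$\tau\cdot\frac{|U_i|}{|C_i|}\cdot\frac{|C_i\cap W_B|}{|W|}\le\tau\Big(5\frac{|W_B|}{|W|}+3n^{-4}\Big)=O(\tau\lambda(B)),$$
where we used $\mathcal E$ and $\lambda(B)\ge\rho/n\ge n^{-2}$. In (i), $\tau=\nu_i(\beta)$. In (ii), removing the conditioning multiplies the bound by at most $2\zeta(z)$, and $\zeta(z)\tau=\nu_i(\beta)$. So (B3) holds with an absolute constant $K$.

In both cases $m\sigma=o(1)$ and $\sigma/\rho\le6/r$. Apply Lemma 4 to each component. Because $\nu_i^+=\nu_{i+1}^-$, the differences $\Phi(\nu_i^-)-\Phi(\nu_i^+)$ sum to at most $D$. By concavity of the square root, the recovery is at most
$$o(1)+K\sqrt{\frac{D+6(D+1)}r+\frac1n}\le c\sqrt{D/r}+o(1).\qquad\square$$

It follows that no layer is redundant in general.

**Corollary 7 (Every Layer Counts).** *For every $D\ge1$ there is a Boolean source on which some policy of depth $D+1$ exceeds the recovery of every policy of depth $D$ by $\Omega(1/D)$.*

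*Proof.* Assume $c\ge1$, and take $r=\lceil16c^2D\rceil$ and $n$ large in Theorem 6. Its policy of depth $2r$ beats every policy of depth $D$ by at least $1/2$.

Shorten that policy repeatedly as follows. The rows on which no error is made before the last $D+1$ layers, in their state at that point, form a source. No other row can be recovered. Replace those $D+1$ layers by the best $D$ layers for this source. Fewer than $2r$ replacements bring the depth to $D$, so one of them loses at least $1/(4r)$. □

## Arbitrary Masking

When values are not missing at random, the set of masked attributes can itself carry information about them. Monotonic predictors can extract that information only slowly.

**Theorem 8 (Exponential Depth).** *Every policy is equivalent to one of depth at most $n3^n$. For all large $n$, there is a source on which a policy with polynomial-size predictors has recovery $1$, while every policy of depth at most $(3/2)^n/n^2$ has recovery $O(1/n)$.*

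*Proof.* Run a policy on all $3^n$ observed assignments. At most $n3^n$ values are written in total, and layers that write nothing can be deleted.

For the second claim let $k=\lfloor(n+1)/3\rfloor$. There are $N=\binom nk2^{n-k}\ge3^n/(n+1)$ observed assignments with exactly $k$ masked attributes. Give each an independent uniform completion, and let the source be uniform on these $N$ rows.

There are at most $(2^{2^{n-1}}+1)^{nD}\le2^{2N}$ policies of depth $D=\lfloor(3/2)^n/n^2\rfloor$. A fixed policy recovers each row independently with probability at most $2^{-k}$. So it recovers at least $4N/k$ rows with probability at most $2^N2^{-4N}$. By a union bound, for some choice of completions every such policy has recovery below $4/k$.

A deep policy can treat one attribute of one row per layer. Let $o$ be the current state of that row, let $a$ be its completion, and let $x_t$ be masked in $o$. Use the function that returns $a[t]$ on the completions of $o$, and the parity of its arguments elsewhere. It fills $x_t$ correctly.

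Consider an untreated row $o'$ in which $x_t$ is masked. It has at least as many masked attributes as $o$ and differs from $o$, so $o\not\sqsubseteq o'$. Hence the completions of $o'$ that are not completions of $o$ include a subcube of dimension at least $k-1\ge2$. The parity is not constant there, so the predictor abstains on $o'$. Finished rows are unaffected, and every row is eventually recovered. □

The lower bound is a counting argument in the style of Shannon (1949). The observation that chaining can simulate rules about what is *known* is due to Michael (2008; 2014).

## Applications and Implications

The efficiency guarantee that Michael (2014) proves for SLAP covers constant depth. Theorem 6 shows that this restriction can cost almost everything, even under fair-coin masking. No base algorithm, whatever its data or running time, lets a constant number of iterations recover more than a vanishing fraction of the rows of those sources as $r$ grows. A deeper policy of polynomial-size predictors recovers nearly all of them.

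The situation is reversed for rules without exceptions. Suppose that every rule of a policy holds on the whole support. Give rank 1 to the assignments that satisfy all these rules, and rank $\infty$ to the rest. If the policy completes $o$, its output is the only rank-1 assignment that $o$ masks. By Theorem 1, two layers then recover every row that the policy recovers, with predictors of size polynomial in that of the whole policy. This concerns representation only: deciding whether a polynomial-size predictor abstains may be computationally hard.

Finally, Lemma 4 uses nothing about predictors except monotonicity. Theorem 6 therefore also holds for monotonic predictors that may abstain at will. In that wider model, $2n$ layers implement any map from observations to their completions. For $j=1,\dots,n$, use two layers:

1. The first predicts $x_t=1$ on all refinements of the observations that have exactly $j$ masked attributes, including $x_t$, and whose intended completion has $x_t=1$.
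2. The second predicts $0$ whenever at most $j$ attributes are masked.

These layers complete the rows with $j$ masked attributes, and leave those with more untouched. So the exponential bound of Theorem 8 comes from the obligation to predict whenever the value of a rule is determined. The nearly linear bound of Theorem 6 comes from monotonicity alone.

## Conclusions and Related Work

With freely chosen predictors, the useful depth of chaining is constant for deduction, nearly linear for recovery under random missingness, and exponential under arbitrary masking. Three gaps remain: the logarithmic factor for sources missing at random, the exponent for fair-coin masking, and the base of the exponential in Theorem 8. We have not addressed the cost of learning deep policies.

The closest earlier result is Theorem 2 of Michael (2014), which separates depth 2 from depth 1. The model, and the requirement that a separation hold against all shallower policies, are taken from that paper. Valiant (2000) gave the framework in which learned rules are chained with soundness guarantees, and Michael (2010) developed learning from masked assignments.

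Other accounts of the value of depth rest on limits of the learner or of the individual step. Rivest and Sloan (1994) and Daniely (2026) use hierarchies of intermediate concepts to make learning tractable. Barceló, Kozachinskiy, and Steifer (2025) characterize the number of reasoning steps needed by a restricted transformer. In our lower bounds each step may compute an arbitrary function, and is limited only in how it treats missing information.

Bounding a non-monotonic resource by following a chain of inputs goes back to Markov's (1958) theorem on the number of negations in a circuit. Lemma 4 is in that spirit, but must allow the policy to rewrite its inputs and to fail on most of them. Its guided runs are the device known as teacher forcing (Williams and Zipser 1989), used here only for analysis. Sequential masking processes like that of Theorem 6(i) were studied by Robins and Gill (1997).
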